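\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\TSCI}{\mathsf{T}_{\SCI}}
\newcommand{\UB}{(\mathsf{UB})}
\newcommand{\B}{\mathcal{B}}
\newcommand{\LB}{\mathsf{L}_{\B}}
\newcommand{\sg}{\operatorname{sg}}

\begin{document}
\title{A short correctness proof for the tableau-based decision procedure for
the logic of sentential identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short correctness proof for $\SCI$-tableaux}
\institute{}
\maketitle

\begin{abstract}
Suszko's logic $\SCI$ adds to classical propositional logic a connective saying
that two formulas have the same denotation. Goli\'nska-Pilarek, Huuskonen and
Zawidzki gave a labelled tableau system for $\SCI$ and showed that, with or
without urfather blocking, it is sound, complete and terminating, and yields an
\textsc{NP} algorithm for the \textsc{NP}-complete problem of
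$\SCI$-satisfiability. We give a short, self-contained proof of this theorem for
the same rules. The main change is in the countermodel. Its elements are all
pairs of a truth value and a set of labels, and its operations are given by a
single formula, which makes it an $\SCI$-model by definition. Completeness then
takes one induction, which treats the three connectives together and covers the
blocked and unblocked systems at once.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main result of Goli\'nska-Pilarek,
Huuskonen and Zawidzki~\cite{GHZ}: the labelled tableau system $\TSCI$ and its
refinement $\TSCI+\UB$ are sound, complete, terminating and complexity-optimal
for the logic $\SCI$. As in~\cite{GHZ}, optimality means that following one
branch of a tableau is a nondeterministic polynomial-time algorithm, and that
the problem it solves is \textsc{NP}-complete. The only result we use without
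proof is the \textsc{NP}-hardness of classical propositional
satisfiability~\cite{Cook}.

In non-Fregean logic~\cite{Suszko} a sentence has a denotation which determines
its truth value but need not be determined by it. The basic logic of this kind
is the Sentential Calculus with Identity, $\SCI$. Bloom and Suszko~\cite{BS}
showed that it is decidable, using finite models built from the subformulas of a
formula. Sequent calculi~\cite{Michaels,Wasilewska} and dual tableaux followed;
see~\cite{GW} for a survey. More recent work concerns the semantics of
$\SCI$~\cite{Lewitzka} and its intuitionistic variant~\cite{TL}. For $\TSCI$
itself, the only earlier correctness proof known to us is the original one.

Most of the work in that proof lies in two places. The first is the
countermodel. One chooses representatives of the classes of labels on an open
branch, adjoins a new element, and defines each operation by three cases. It
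must then be checked, connective by connective, that the result is a function
and obeys its truth condition. Only then does the induction on formulas begin.
The second is blocking, which is justified separately by transferring closure
from unblocked to blocked branches through a correspondence between descendants
of labels.

Our proof needs neither the preliminary checks nor the transfer. We take as
denotations \emph{all} pairs of a truth value and a set of labels. An operation
computes its first coordinate by the truth condition of the connective, and its
second by a union of sets. This defines an $\SCI$-model whatever the branch
contains. The induction on formulas is all that is left, and it needs just one
decomposed copy of each formula, so blocking does not affect it. Soundness also
becomes shorter: a label belongs to a single formula, so labels need no
semantics of their own.

The ingredients are familiar. Reading a model off a saturated branch is
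Hintikka's method~\cite{Smullyan}, and the equality rules of $\TSCI$ compute a
congruence closure~\cite{NO}. Our second coordinate is the subset construction
for tree automata~\cite{TW}; the link between such automata and finitely
generated congruences is studied by Kozen~\cite{Kozen}. From~\cite{GHZ} we keep
the equivalence relation on labels and the arguments for termination and
complexity, which were already short.

Section~\ref{sec:sci} recalls $\SCI$. Section~\ref{sec:tab} states the rules and
gives all the proofs, and Section~\ref{sec:concl} concludes.

\section{$\SCI$}\label{sec:sci}

\paragraph{Syntax.}
Formulas are built from countably many atoms $p,q,\ldots$ with the unary
connective $\neg$ and the binary connectives $\to$ and $\equiv$. Throughout,
$\#$ is any of the three connectives and $k\in\{1,2\}$ is its arity, so a
compound formula has the form $\#(\psi_1,\ldots,\psi_k)$. By $|\varphi|$ we mean
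the number of occurrences of subformulas in $\varphi$.

\paragraph{Semantics.}
Let $U$ be a non-empty set and $D\subset U$. The \emph{sign} $\sg(a)$ of
$a\in U$ is $+$ if $a\in D$ and $-$ otherwise. Define $t_\#:U^k\to\{+,-\}$ by
\begin{align*}
t_\neg(a)=+ &\quad\text{iff}\quad a\notin D,\\
t_\to(a,b)=+ &\quad\text{iff}\quad a\notin D\text{ or }b\in D,\\
t_\equiv(a,b)=+ &\quad\text{iff}\quad a=b.
\end{align*}
These functions depend only on $U$ and $D$. An \emph{$\SCI$-model} is a
structure $\langle U,D,\tilde\neg,\tilde\to,\tilde\equiv\rangle$ whose
operations $\tilde\#:U^k\to U$ satisfy
\begin{equation}\label{eq:model}
\sg\bigl(\tilde\#(a_1,\ldots,a_k)\bigr)=t_\#(a_1,\ldots,a_k)
\qquad\text{for all }a_1,\ldots,a_k\in U.
\end{equation}
A \emph{valuation} in it is a map $V$ from formulas to $U$ such that
\[
V(\#(\psi_1,\ldots,\psi_k))=\tilde\#(V(\psi_1),\ldots,V(\psi_k)).
\]
Any map from the atoms to $U$ extends uniquely to a valuation. A formula
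$\varphi$ is \emph{satisfiable} if $V(\varphi)$ has sign $+$ for some valuation
in some $\SCI$-model, and \emph{valid} if this holds for every valuation in
every $\SCI$-model.

\section{Tableaux}\label{sec:tab}

Fix disjoint countably infinite sets $\mathsf L^+$ and $\mathsf L^-$ of
\emph{labels}. For $w\in\mathsf L^s$ we put $\sg(w)=s$ and may write $w$ as
$w^s$. A \emph{tableau} is a tree obtained from a root $w:\varphi$ by finitely
many rule applications, each of which extends one branch. Its nodes carry
labelled formulas $v:\psi$, equalities $v=u$, inequalities $v\neq u$, or $\bot$.
A branch is \emph{closed} if it contains $\bot$, in which case it is not
extended further, and \emph{open} otherwise. A tableau is \emph{open} if it has
an open branch, and \emph{closed} otherwise. It is \emph{fully expanded} if no
rule is applicable on any of its open branches.

A \emph{tableau proof} of $\varphi$ is a closed tableau rooted in $w^-:\varphi$.
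We call $\varphi$ \emph{tableau-satisfiable} if some fully expanded tableau
rooted in $w^+:\varphi$ is open.

\subsection{Tableau system for $\SCI$}

Figure~\ref{fig:rules} lists the rules of $\TSCI$ from~\cite{GHZ} in compact
notation. The \emph{decomposition rule} $(\#^s)$ has the premise
$w^s:\#(\psi_1,\ldots,\psi_k)$ and gives the branch one extension for each of
its \emph{alternatives}. An alternative with signs $s_1,\ldots,s_k$ appends
\[
w_1^{s_1}:\psi_1,\quad\ldots,\quad w_k^{s_k}:\psi_k,
\]
where the $w_i$ are distinct labels new to the branch. If the alternative is
marked with $=$ or $\neq$, it also appends $w_1=w_2$ or $w_1\neq w_2$,
respectively.

On any branch, a labelled formula may be decomposed only once, and an equality
rule may be applied only if its conclusion is absent. The premises of a rule
need not be distinct. Our results hold for every order of rule application,
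including the eager use of closure rules prescribed in~\cite{GHZ}.

\begin{figure}[t]
\centering
\emph{Decomposition rules and their alternatives}
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l@{\qquad}l}
(\neg^+)&\langle-\rangle\\
(\neg^-)&\langle+\rangle\\
(\to^+)&\langle-,-\rangle\mid\langle-,+\rangle\mid\langle+,+\rangle\\
(\to^-)&\langle+,-\rangle\\
(\equiv^+)&\langle+,+,=\rangle\mid\langle-,-,=\rangle\\
(\equiv^-)&\langle+,+,\neq\rangle\mid\langle+,-\rangle\mid\langle-,+\rangle
\mid\langle-,-,\neq\rangle
\end{array}
\]
\emph{Equality rules}
\[
(\equiv^\#)\ \
\frac{w:\#(\psi_1,\ldots,\psi_k)\qquad u:\#(\chi_1,\ldots,\chi_k)\qquad
\{\,w_i:\psi_i,\ \ u_i:\chi_i,\ \ w_i=u_i\,\}_{i\le k}}{w=u}
\]
\[
(\mathsf F)\ \ \frac{w:\psi\quad v:\psi}{w=v}\qquad
(\mathsf{sym})\ \ \frac{w=v}{v=w}\qquad
(\mathsf{tran})\ \ \frac{w=v\quad v=u}{w=u}
\]
\emph{Closure rules}
\[
(\bot_1)\ \ \frac{w=v\quad w\neq v}{\bot}\qquad\qquad
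(\bot_2)\ \ \frac{w^+=v^-}{\bot}
\]
\caption{The rules of $\TSCI$}\label{fig:rules}
\end{figure}

Given $D\subset U$, say that $(a_1,\ldots,a_k)\in U^k$ \emph{fits} an
alternative if the $a_i$ have the listed signs and, when the alternative is
marked with $=$ or $\neq$, we have $a_1=a_2$ or $a_1\neq a_2$, respectively.

\begin{proposition}\label{prop:fit}
A tuple $(a_1,\ldots,a_k)$ fits some alternative of $(\#^s)$ if and only if
$t_\#(a_1,\ldots,a_k)=s$.
\end{proposition}

\begin{proof}
For $\neg$ and $\to$, the alternatives are the rows of the classical truth table
that have value $s$. For $\equiv$, two elements are equal iff they are equal and
have a common sign, and they are distinct iff they have different signs or are
distinct and have a common sign.\qed
\end{proof}

\subsection{Soundness and completeness}

We treat both signs of the root together.

\begin{theorem}[Soundness]\label{thm:sound}
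If $V(\varphi)$ has sign $s$ for some valuation $V$ in an $\SCI$-model, then
every tableau rooted in $w^s:\varphi$ is open.
\end{theorem}

\begin{proof}
Decomposition always uses new labels, so each label on a branch is attached
there to exactly one formula $\psi$. Read that label as the element $V(\psi)$.
Call a branch \emph{correct} if it is open and this reading preserves the signs
of its labels and makes its equalities and inequalities true. The root alone is
a correct branch, so it suffices to show that a rule applied to a correct branch
gives at least one correct extension.

If $v:\#(\psi_1,\ldots,\psi_k)$ is decomposed, then
$t_\#(V(\psi_1),\ldots,V(\psi_k))=\sg(v)$ by correctness and~\eqref{eq:model}.
By Proposition~\ref{prop:fit}, the tuple $(V(\psi_1),\ldots,V(\psi_k))$ fits an
alternative of the rule, and the corresponding extension is correct. An equality
rule has a true conclusion, because equality is symmetric and transitive and $V$
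and $\tilde\#$ are functions. The premises of a closure rule cannot occur on a
correct branch.\qed
\end{proof}

Call an open branch $\B$ \emph{saturated} if no equality or closure rule is
applicable on it and, for every compound formula $\psi$ that has a label on
$\B$, \emph{at least one} labelled formula $w:\psi$ has been decomposed on $\B$.
Every open branch of a fully expanded tableau is saturated.

Fix a saturated branch $\B$, and let $\LB$ be the set of its labels. For
$w\in\LB$ put
\[
[w]=\{v\in\LB\mid w=v\text{ is on }\B\},\qquad \widehat w=(\sg(w),[w]).
\]

\begin{proposition}\label{prop:eq}
For all $w,v\in\LB$, we have $\widehat w=\widehat v$ if and only if $w=v$ is
on~$\B$.
\end{proposition}

\begin{proof}
The relation `$w=v$ is on $\B$' is reflexive by $(\mathsf F)$, symmetric by
$(\mathsf{sym})$ and transitive by $(\mathsf{tran})$, so it holds iff $[w]=[v]$.
Related labels have the same sign, by symmetry and because $(\bot_2)$ is not
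applicable.\qed
\end{proof}

We now define the model $\mathcal M_\B$. Let
\[
U=\{+,-\}\times\mathcal P(\LB),\qquad D=\{+\}\times\mathcal P(\LB),
\]
so that the sign of a pair is its first coordinate. For
$X_1,\ldots,X_k\subseteq\LB$, let $R_\#(X_1,\ldots,X_k)$ be the set of labels
$u$ such that $\B$ contains
\[
u:\#(\chi_1,\ldots,\chi_k),\quad u_1:\chi_1,\quad\ldots,\quad u_k:\chi_k
\]
for some formulas $\chi_i$ and some labels $u_i\in X_i$. For arbitrary pairs
$a_i=(s_i,X_i)\in U$ put
\begin{equation}\label{eq:op}
\tilde\#(a_1,\ldots,a_k)=
\Bigl(\,t_\#(a_1,\ldots,a_k),\ \bigcup_{u\in R_\#(X_1,\ldots,X_k)}[u]\,\Bigr).
\end{equation}
The first coordinate is the one that~\eqref{eq:model} requires, so
$\mathcal M_\B=\langle U,D,\tilde\neg,\tilde\to,\tilde\equiv\rangle$ is an
$\SCI$-model. Let $V$ be the valuation in $\mathcal M_\B$ with $V(p)=\widehat w$
if $w$ is the first label of the atom $p$ on $\B$, and $V(p)=(+,\emptyset)$ if
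$p$ has no label on $\B$.

\begin{proposition}\label{prop:truth}
If $w:\psi$ is on $\B$, then $V(\psi)=\widehat w$.
\end{proposition}

\begin{proof}
We use induction on $\psi$. By $(\mathsf F)$ and Proposition~\ref{prop:eq}, the
pair $\widehat w$ is the same for all labels $w$ of $\psi$, so it is enough to
consider one of them. For an atom, take the first.

For $\psi=\#(\psi_1,\ldots,\psi_k)$, take $w$ such that $w:\psi$ has been
decomposed on $\B$, and let $w_i:\psi_i$ be the labelled formulas that this step
put on $\B$. The induction hypothesis gives
$V(\psi)=\tilde\#(\widehat w_1,\ldots,\widehat w_k)$. We compute its two
coordinates from~\eqref{eq:op}.

\emph{The sign.} The tuple $(\widehat w_1,\ldots,\widehat w_k)$ fits the
alternative taken by $\B$. Indeed, $\widehat w_i$ has the sign of $w_i$. If the
step added $w_1=w_2$, then $\widehat w_1=\widehat w_2$ by
Proposition~\ref{prop:eq}. If it added $w_1\neq w_2$, then $w_1=w_2$ is not on
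$\B$, since $(\bot_1)$ is not applicable, and so
$\widehat w_1\neq\widehat w_2$ by the same proposition. Hence
$t_\#(\widehat w_1,\ldots,\widehat w_k)=\sg(w)$ by Proposition~\ref{prop:fit}.

\emph{The set.} Let $R=R_\#([w_1],\ldots,[w_k])$. Since $w_i\in[w_i]$, we have
$w\in R$. For any $u\in R$, the branch contains $u:\#(\chi_1,\ldots,\chi_k)$,
$u_i:\chi_i$ and $w_i=u_i$ for suitable $\chi_i$ and $u_i$. Together with
$w:\psi$ and the $w_i:\psi_i$, these are the premises of $(\equiv^\#)$. So $w=u$
is on $\B$, and $[u]=[w]$. Thus $\bigcup_{u\in R}[u]=[w]$.\qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If a tableau rooted in $w^s:\varphi$ has a saturated branch, then $V(\varphi)$
has sign $s$ for some valuation $V$ in a finite $\SCI$-model.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:truth} to the root.\qed
\end{proof}

\begin{example}
A saturated branch rooted in $w^+:p\equiv\neg\neg p$ is obtained by adding
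$v^+:p$, $u^+:\neg\neg p$, $v=u$, $x^-:\neg p$ and $y^+:p$, and then exhausting
the equality rules. The classes of labels are $\{w\}$, $\{v,u,y\}$ and $\{x\}$.
The operation $\tilde\neg$ interchanges $V(p)=(+,\{v,u,y\})$ and $(-,\{x\})$, so
$V(\neg\neg p)=V(p)$. The negation of the root formula does not occur on the
branch, and~\eqref{eq:op} gives $\tilde\neg(+,\{w\})=(-,\emptyset)$.
\end{example}

\subsection{Termination}

The following count is that of~\cite{GHZ}.

\begin{theorem}[Termination]\label{thm:term}
Let $n=|\varphi|$. Every branch of a tableau rooted in $w:\varphi$ has at most
$n$ labels and results from at most $n^2+n+1$ rule applications. Every sequence
of rule applications starting from $w:\varphi$ is finite.
\end{theorem}

\begin{proof}
Place the root label at the root of the syntax tree of $\varphi$. Whenever
$v:\psi$ is decomposed on the branch, place the new labels at the corresponding
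children of the node holding $v$. No labelled formula is decomposed twice, so,
by induction on depth, no node receives two labels. Hence there are at most $n$
labels and at most $n$ decompositions. Each application of an equality rule adds
a new one of at most $n^2$ possible equalities, and a closure rule is applied at
most once. This proves the bound for a branch. Since a rule creates at most four
extensions, the number of applications in the whole tableau is bounded as
well.\qed
\end{proof}

Thus applying the rules for as long as possible, in any order, ends in a fully
expanded tableau.

\begin{corollary}\label{cor:decide}
A fully expanded tableau rooted in $w^+:\varphi$ is open iff $\varphi$ is
satisfiable, and one rooted in $w^-:\varphi$ is closed iff $\varphi$ is valid.
In particular, $\varphi$ is satisfiable iff it is tableau-satisfiable, and valid
iff it has a tableau proof.
\end{corollary}

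\begin{proof}
The first sentence follows from Theorems~\ref{thm:sound}
and~\ref{thm:complete}. The second follows because every root has a fully
expanded tableau and every closed tableau is fully expanded.\qed
\end{proof}

\begin{theorem}\label{thm:np}
Following one branch of a $\TSCI$-tableau decides $\SCI$-satisfiability in
nondeterministic polynomial time. The problem is \textsc{NP}-complete, so
$\TSCI$ is complexity-optimal.
\end{theorem}

\begin{proof}
Start from $w^+:\varphi$ and repeatedly apply the first applicable rule instance
in some fixed order, guessing an alternative whenever the rule branches. Reject
if the branch closes, and accept if it is open and no rule applies. By
Theorem~\ref{thm:term} there are polynomially many steps. Each step adds at most
three expressions, and an applicable instance can be found in polynomial time,
as a rule has at most eight premises. The runs of this algorithm are the
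branches of a fully expanded tableau, so by Corollary~\ref{cor:decide} some run
accepts iff $\varphi$ is satisfiable.

For hardness, a formula without $\equiv$ is $\SCI$-satisfiable iff it is
classically satisfiable. Indeed, on such formulas $\sg\circ V$ is a classical
valuation by~\eqref{eq:model}. Conversely, a classical valuation extends to a
valuation in the $\SCI$-model with $U=\{+,-\}$, $D=\{+\}$ and $\tilde\#=t_\#$.
Classical satisfiability is \textsc{NP}-hard~\cite{Cook}, and rewriting $\land$
and $\lor$ in terms of $\neg$ and $\to$ increases length only linearly.\qed
\end{proof}

\subsection{Limiting the number of labels}

The system $\TSCI+\UB$ of~\cite{GHZ} imposes \emph{urfather blocking}: $w:\psi$
may be decomposed on a branch only if it is the first labelled formula on that
branch whose formula is $\psi$. A tableau now counts as fully expanded when no
permitted application remains.

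\begin{theorem}\label{thm:ub}
Theorems~\ref{thm:sound}--\ref{thm:np} and Corollary~\ref{cor:decide} hold for
$\TSCI+\UB$. Hence this system too is a sound, complete, terminating and
complexity-optimal decision procedure for $\SCI$.
\end{theorem}

\begin{proof}
Every $\TSCI+\UB$-tableau is a $\TSCI$-tableau, so
Theorems~\ref{thm:sound}--\ref{thm:term} apply to it. If it is fully expanded in
the new sense, its open branches are saturated: the equality and closure rules
are unrestricted, and the first labelled copy of a compound formula is never
blocked. Blocking can be tested in polynomial time, so the proofs of
Corollary~\ref{cor:decide} and Theorem~\ref{thm:np} apply unchanged.\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

The definition of an $\SCI$-model constrains only the sign of the value of an
operation. Formula~\eqref{eq:op} uses this freedom: one coordinate supplies the
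required sign, and the other records what the branch says about identity. The
decomposition rules account for the first coordinate of $V(\psi)$ and the
equality rules for the second. This gives the theorem of~\cite{GHZ} for both
systems with no verification of the operations and no transformation of
tableaux.

The model $\mathcal M_\B$ is exponentially larger than the one in~\cite{GHZ}.
This has no bearing on complexity, since the algorithm never builds it. We make
no claim about extensions of $\SCI$ that impose equations on the operations, as
the operations~\eqref{eq:op} need not satisfy them.

\end{document}
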